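\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{\Large The Price of a Preset Threshold in Kernel Change-Point Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
The scan $B$-statistic of Li, Xie, Dai and Song raises an alarm when an average of kernel two-sample statistics crosses a threshold computed in advance. We determine how far this procedure can be improved by better thresholds, kernels and block sizes. Suppose that a density on $\mathbb R^d$ undergoes a change of $L^2$ size $\eps$ and Sobolev smoothness $s$, and put $D=\eps^{-d/s}$. At average run length $e^L$, the best worst-case delay has exact order
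\[
\frac{\sqrt{DL}+L}{\eps^2}+\frac{L\sqrt D}{\eps\log(1/\eps)}.
\]
Under mild size conditions, the lower bound covers arbitrary bounded kernels, thresholds chosen with full knowledge of the null distribution, and maxima over many kernels and block sizes. The Gaussian kernel with one reference block attains it. The first term is necessary for every procedure. The second disappears when the same statistic is compared with an explicit threshold computed from the current Gram matrix. Thus preset thresholds are rate optimal at all large run lengths if and only if $d\le 2s$. Otherwise they lose a polynomial factor.}

\medskip
{\small\noindent\textbf{Keywords:} Change-point detection; Kernel-based statistics; Lower bounds; Self-normalization.}

\medskip
{\small\noindent\textbf{Subject Classifications:} Primary 62L10; Secondary 62G10, 62C20.}

\section{INTRODUCTION}

Suppose that independent samples arrive one at a time, and that after an unknown time $\tau$ their distribution switches from $P$ to an unknown $Q$. We wish to stop soon after $\tau$, while keeping the average run length (ARL) to a false alarm above a prescribed level $\gamma$. Reference samples from $P$ are plentiful.

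For this setting, Li et al.\ (2019) introduced the \emph{scan $B$-statistic}, which compares the latest $B$ samples with $N$ reference blocks through the maximum mean discrepancy (MMD). Its main attraction is that no resampling is needed during monitoring. The variance is computed once, and the threshold is read off from an analytical approximation to the ARL, which can be refined by a skewness correction. It is natural to ask where such refinements end. If we knew the exact null distribution, and could choose the best kernel and block sizes, would the procedure be optimal?

In this paper we show that in general it would not, and we find the exact order of the loss. Write $L=\log\gamma$ and $D=\eps^{-d/s}$. Against changes of size $\eps$ and smoothness $s$, the best procedure with preset thresholds is slower than the best unrestricted procedure by a factor of order
\begin{equation}\label{price}
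1+\frac{\eps\sqrt{\min(L,D)}}{\log(1/\eps)}.
\end{equation}
This factor is bounded when $d\le2s$. When $d>2s$, it reaches $\eps^{1-d/(2s)}/\log(1/\eps)$ in the classical regime $\gamma\to\infty$. For example, take $P=\mathcal N(0,I_{20})$ and $s=2$. As $\gamma\to\infty$, the optimal delay has order $L\eps^{-2}$, while the best delay with preset thresholds has order $L\eps^{-6}/\log(1/\eps)$.

Our main contribution is the lower bound. Its difficulty is that the kernel is arbitrary and may depend on $P$, $\eps$ and $\gamma$, so no limit theorem is available. The statistic might even detect a change through its fluctuations instead of its mean. We show that the ARL constraint alone controls both. Our other contributions are (1) a matching upper bound for the original scan $B$-statistic with a Gaussian kernel, including the logarithm, and (2) a self-normalized threshold that attains the optimal delay at the same order of computational cost, with an ARL guarantee for every null distribution.

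\subsection{Related Work}

Wei and Xie (2022) maximize scan $B$-statistics over block sizes and approximate the resulting ARL and delay. Cobb et al.\ (2021) calibrate thresholds by simulation. Kalinke and Gavioli-Akilagun (2025) give a detector that is minimax optimal, up to logarithms, when a change is measured by the MMD of the kernel in use. That criterion varies with the kernel, so it does not compare different kernels on a common class of changes.

At a fixed significance level, suitably scaled kernel tests are minimax optimal over Sobolev classes (Kim et al., 2022; Schrab et al., 2023; Li and Yuan, 2024; Choi et al., 2026). Hagrass et al.\ (2024) show that a kernel held fixed can be suboptimal, and they restore optimality by modifying it. The loss (\ref{price}) persists after optimizing the kernel.

The closest work concerns multinomial data. Hoeffding (1965) showed that the chi-square test can be inferior to the likelihood ratio test at small error probabilities. On large alphabets, the chi-square and collision statistics fail at high confidence because many samples may fall in one cell. See Huang and Meyn (2013), and the example of Peebles presented by Gupta and Price (2022). Diakonikolas et al.\ (2018) found the optimal sample size $(\sqrt{DL}+L)/\eps^2$ for $D$ cells and error probability $e^{-L}$, using a different statistic. We borrow the clustering mechanism from this literature, and our benchmark is the continuous analogue of that rate. The earlier negative results concern particular quadratic statistics. Ours optimizes over kernels, is sharp, and identifies the preset threshold as the cause of the loss.

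We also use the random perturbations of Ingster (1987) and the reduction of Lai (1998). Our moment bounds are of the type in Gin\'e et al.\ (2000). Calibrating a kernel statistic as a conditional Rademacher chaos is an idea used by Fromont et al.\ (2013), Kim et al.\ (2022) and Schrab et al.\ (2023).

We write $|\cdot|$ for a Hilbert space norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Positive and negative parts are $x_+$ and $x_-$, and $\hat f(\omega)=\int f(y)e^{-2\pi i\omega\cdot y}dy$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $d$, $s$ and $P$, and may change between occurrences.

\section{BACKGROUND}

A \emph{kernel} is a measurable positive semidefinite function $k$ on $\mathbb R^d\times\mathbb R^d$ with separable reproducing kernel Hilbert space $\mathcal F$, scaled so that $k(y,y)\le1$. Let $\mu_P=\E_{Y\sim P}\,k(Y,\cdot)$, so that $\mathrm{MMD}(P,Q)=|\mu_Q-\mu_P|$. For independent $Y,Y'\sim P$, put
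\[
\sigma(k)=\big\|\langle k(Y,\cdot)-\mu_P,\ k(Y',\cdot)-\mu_P\rangle\big\|_2 .
\]

At each time $t\in\mathbb Z$ we have a sample $Y_t$, distributed as $P$ for $t\le\tau$ and as $Q$ for $t>\tau$. Each of the $N$ reference blocks receives a new sample $X_{l,t}\sim P$. All samples are independent, which corresponds to an unlimited reference pool. Monitoring starts at $t=1$. Define
\[
W_t=(Y_t,X_{1,t},\dots,X_{N,t}),\qquad
\Phi(W_t)=N^{-1/2}\big(k(Y_t,\cdot)-k(X_{l,t},\cdot)\big)_{l\le N}\in\mathcal F^N,
\]
and
\begin{equation}\label{U}
\kappa(w,w')=\langle\Phi(w),\Phi(w')\rangle,\qquad
U_{B,t}(k)=\sum_{\substack{t-B<i,j\le t\\ i\ne j}}\kappa(W_i,W_j).
\end{equation}
Then $U_{B,t}/\{B(B-1)\}$ is the average of the $N$ unbiased estimates of $\mathrm{MMD}^2$. The scan $B$-statistic divides this average by its null standard deviation, so it is a deterministic positive multiple of $U_{B,t}$.

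Let $\Pi=P^{N+1}$ be the null law of $W_t$. Under $\Pi$,
\[
\E\Phi=0,\qquad |\kappa|\le4,\qquad \|\kappa\|_2\ge\sigma(k),
\]
where the last inequality follows by conditioning on the two $Y$ coordinates.

We need two standard inequalities. The first follows from Theorem 4.1 of Pinelis (1994).

\begin{lemma}[Rosenthal's inequality]\label{ros}
Let $\zeta_i$ be finitely many independent centered random elements of a separable Hilbert space. For $q\ge2$ and an absolute constant $C$,
\[
\Big\|\,\big|\textstyle\sum_i\zeta_i\big|\,\Big\|_q\le Cq\Big\{\big(\textstyle\sum_i\E|\zeta_i|^2\big)^{1/2}+\big\|\max_i|\zeta_i|\,\big\|_q\Big\}.
\]
\end{lemma}

The second is the inequality of Hanson and Wright (1971). Appendix \ref{appHW} verifies the explicit constant.

\begin{lemma}[Tail of a Rademacher chaos]\label{hw}
Let $A$ be a symmetric matrix with zero diagonal, and let $\xi$ be a vector of independent uniform signs. For $x>0$,
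\[
\PP\big\{\xi^TA\xi>\pi(\|A\|_F\sqrt x+\|A\|x)\big\}\le e^{-x}.
\]
\end{lemma}

\section{PERFORMANCE METRICS AND PROCEDURES}

\subsection{Worst-Case Delay}

Fix $s>0$ and any distribution $P$ whose density $f_P$ is at most $\bar f$ everywhere and at least $\underline f>0$ on some cube. Let $\mathcal Q_\eps$ consist of the distributions $Q$ with density $f_Q\le2\bar f$ such that
\[
\int(f_Q-f_P)^2\,dy\ge\eps^2,\qquad \int|\omega|^{2s}|\hat f_Q-\hat f_P|^2\,d\omega\le1 .
\]
Write $\PP_\tau^Q$ for the law of the data with a change after time $\tau$, and $\PP_\infty$ for the law without a change. The ARL of a stopping time $T\ge1$ is $\E_\infty T$. Its worst-case expected detection delay is
\[
\EDD(T)=\sup_{Q\in\mathcal Q_\eps}\ \sup_{\tau\ge0}\ \E_\tau^Q[\,T-\tau\mid T>\tau\,].
\]
With $L=\log\gamma$ and $D=\eps^{-d/s}$, define
\[
n_*=\frac{\sqrt{DL}+L}{\eps^2},\qquad n_\dagger=\frac{L\sqrt D}{\eps\log(1/\eps)} .
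\]
\emph{Throughout, $\eps\le\eps_0(d,s,P)$ is sufficiently small and $\gamma\ge D\eps^{-4}$.} Some lower bound on $\gamma$ is needed, since stopping at time $\lceil\gamma\rceil$ meets the ARL constraint.

The following benchmark is proved by standard methods in Appendix \ref{appBench}.

\begin{lemma}[Lower bound for all procedures]\label{bench}
Every stopping time with $\E_\infty T\ge\gamma$ has $\EDD(T)\ge c\,n_*$.
\end{lemma}

\subsection{Procedures with Preset Thresholds}

Choose $N$, kernels $k_1,\dots,k_M$, a largest block size $B_{\max}$, and nonrandom thresholds $H_{m,B,t}\in(-\infty,\infty]$. All of them may depend on $P$, $s$, $\eps$ and $\gamma$. The corresponding \emph{preset-threshold procedure} is
\begin{equation}\label{preset}
T=\inf\{t\ge1:\ U_{B,t}(k_m)>H_{m,B,t}\ \text{for some }m\le M,\ 2\le B\le B_{\max}\}.
\end{equation}
An infinite threshold switches a statistic off. Thus (\ref{preset}) includes the online procedure of Li et al.\ (2019), with the Gaussian, the skewness-corrected or the exact threshold. It also includes maxima over block sizes and over bandwidths.

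We call the procedure \emph{regular} if, with $r=\max(L,\eps^{-2})^{1/10}$,
\begin{equation}\label{reg}
B_{\max}\le e^r,\qquad \min_m\sigma(k_m)\ge e^{-r},\qquad \log M\le\min(r,\sqrt D/\eps).
\end{equation}
These conditions hold for small $\eps$ whenever $B_{\max}$ and $1/\sigma(k_m)$ are polynomially bounded in $L/\eps$ and $M$ is polynomially bounded in $1/\eps$. We assume no smoothness or translation invariance of the kernels, and no bound on $N$.

\section{OPTIMAL DELAY WITH PRESET THRESHOLDS}

\subsection{Lower Bound}

Our main result says that no choice of the ingredients of (\ref{preset}) avoids the term $n_\dagger$.

\begin{theorem}[Delay with preset thresholds]\label{main}
Every regular preset-threshold procedure with $\E_\infty T\ge\gamma$ satisfies
\[
\EDD(T)\ge c\,(n_*+n_\dagger).
\]
\end{theorem}

The proof is in Appendix \ref{appMain}. The idea is to compare a change spread over about $D$ cells with a cluster of $j$ null samples in one cell. For any kernel, some such cluster raises the mean of the statistic about as much as $j\sqrt D/\eps$ samples from a typical change. Clusters of size $j\asymp L/\log D$ occur with probability much larger than $1/\gamma$, so the threshold must ignore them. It then also ignores the mean contribution of $c\,n_\dagger$ post-change samples. Further changes of measure show that the threshold lies far above the fluctuations as well.

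\begin{remark}[Immediate changes and offline detection]
If the thresholds do not depend on $t$, stationarity shows that the bound $c\,n_\dagger$ proved for $L\ge\eps^{-2}$ already holds at $\tau=0$. The proof uses the ARL only through the tail bound (\ref{tail}), so it also covers the offline scan $B$-statistic. If $L\ge\eps^{-2}$ and at most $c\,n_\dagger$ samples follow the change, every regular offline scan of significance level $1/\gamma$ has power at most $1/4$ against some $Q\in\mathcal Q_\eps$.
\end{remark}

\subsection{Matching Upper Bound}

The bound is attained by the default kernel of Li et al.\ (2019) with a suitable bandwidth:
\begin{equation}\label{gauss}
k_\delta(y,y')=\exp(-\pi|y-y'|^2/\delta^2),\qquad \delta=(\eps/2)^{1/s}.
\end{equation}

\begin{theorem}[Optimality of the Gaussian kernel among preset procedures]\label{upper}
Let $N=1$ and $B=\lceil C_0(n_*+n_\dagger)\rceil$, where $C_0=C_0(d,s,P)$ is sufficiently large. The procedure
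\[
T=\inf\{t\ge1:\ U_{B,t}(k_\delta)>H_0\},\qquad H_0=\tfrac18e^{-\pi}B^2\delta^d\eps^2,
\]
is regular and satisfies $\E_\infty T\ge\gamma$ and $\EDD(T)\le2B$.
\end{theorem}

The proof is in Appendix \ref{appUpper}. Hence other kernels, more reference blocks and more accurate preset thresholds can improve the worst-case delay of this procedure by at most a constant factor.

\section{SELF-NORMALIZATION}

We now keep the statistic and let the threshold depend on the current window. Take $N=1$. With $i,j$ ranging over $(t-B,t]$, put
\[
F_t=\Big(\sum_{i\ne j}\kappa(W_i,W_j)^2\Big)^{1/2},\qquad R_t=\max_i\sum_{j\ne i}|\kappa(W_i,W_j)|,
\]
and define
\begin{equation}\label{self}
\widetilde T=\inf\Big\{t\ge1:\ U_{B,t}(k)>\pi F_t\sqrt{\log(2\gamma)}+\pi R_t\log(2\gamma)\Big\}.
\end{equation}
At each step one row and column enter the Gram matrix and one leave it. So $F_t$ and $R_t$, like $U_{B,t}$, are updated in $O(B)$ operations.

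\begin{theorem}[ARL and delay of the self-normalized procedure]\label{selfthm}
\leavevmode
\begin{enumerate}
\item[(a)] For every null distribution, kernel and block size, $\E_\infty\widetilde T\ge\gamma$.
\item[(b)] With the kernel (\ref{gauss}) and $B=\lceil C_0n_*\rceil$, where $C_0=C_0(d,s,P)$ is sufficiently large, $\EDD(\widetilde T)\le2B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appSelf}. Intuitively, a cluster of $j$ samples raises $U_{B,t}$ by about $j^2$, but it now also raises the threshold by about $jL$. The procedure therefore pays for clusters only when they are present.

By Lemma \ref{bench} and Theorem \ref{selfthm}, the optimal delay has order $n_*$. By Theorems \ref{main} and \ref{upper}, the optimal delay of regular preset procedures has order $n_*+n_\dagger$. Their ratio has the order (\ref{price}).

\section{DISCUSSIONS}

We close with three comments. (1) The threshold in (\ref{self}) is at least the exact conditional $(1-1/(2\gamma))$-quantile under random swaps of $X_{1,i}$ and $Y_i$. So Theorem \ref{selfthm} also holds for that randomization threshold. Randomization is often viewed as a substitute for an unknown null quantile, but here it is polynomially better than knowing the quantile. (2) The loss appears only when $L\gg\eps^{-2}\log^2(1/\eps)$, and our constants depend on $d$. At shorter run lengths our results show that the scan $B$-statistic is rate optimal. They do not quantify the loss at a particular ARL such as 5000. (3) We do not know how far the size conditions (\ref{reg}) can be relaxed, and we have not treated a finite reference pool.

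\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Choi, I., Pandey, S., and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
\item Cobb, O., Van Looveren, A., and Klaise, J. (2021). Sequential multivariate change detection with calibrated and memoryless false detection rates. arXiv:2108.00883.
\item Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018). Optimal identity testing with high probability. arXiv:1708.02728.
\item Fromont, M., Laurent, B., and Reynaud-Bouret, P. (2013). The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. \emph{Ann. Statist.} 41.
\item Gin\'e, E., Lata{\l}a, R., and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}.
\item Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.
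\item Hagrass, O., Sriperumbudur, B. K., and Li, B. (2024). Spectral regularized kernel two-sample tests. \emph{Ann. Statist.} 52.
\item Hanson, D. L. and Wright, F. T. (1971). A bound on tail probabilities for quadratic forms in independent random variables. \emph{Ann. Math. Statist.} 42.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36.
\item Huang, D. and Meyn, S. (2013). Generalized error exponents for small sample universal hypothesis testing. \emph{IEEE Trans. Inform. Theory} 59.
\item Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.} 31.
\item Kalinke, F. and Gavioli-Akilagun, S. (2025). Optimal online change detection via random Fourier features. arXiv:2505.17789.
\item Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} 50.
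\item Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Li, S., Xie, Y., Dai, H., and Song, L. (2019). Scan $B$-statistic for kernel change-point detection. \emph{Sequential Anal.} 38. arXiv:1507.01279.
\item Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. \emph{J. Mach. Learn. Res.} 25.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\item Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., and Gretton, A. (2023). MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.} 24.
\item Wei, S. and Xie, Y. (2022). Online kernel CUSUM for change-point detection. arXiv:2211.15070.
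\end{list}}

\appendix

\section{PROOF OF LEMMA \ref{hw}}\label{appHW}

Assume $A\ne0$. Let $G$ be a standard Gaussian vector with sign vector $\xi$. Then $\E[G^TAG\mid\xi]=(2/\pi)\xi^TA\xi$. The eigenvalues $\lambda_i$ of $A$ sum to zero. For $0<2\theta\|A\|<1$, Jensen's inequality and the calculation of Laurent and Massart (2000) give
\[
\log\E e^{(2\theta/\pi)\xi^TA\xi}\le\sum_i\Big\{-\tfrac12\log(1-2\theta\lambda_i)-\theta\lambda_i\Big\}\le\frac{\theta^2\|A\|_F^2}{1-2\theta\|A\|}.
\]
Apply Markov's inequality with $\theta=\sqrt x/(\|A\|_F+2\|A\|\sqrt x)$. \qed

\section{PROOF OF LEMMA \ref{bench}}\label{appBench}

\subsection{A Family of Changes}

Divide the cube on which $f_P\ge\underline f$ into $D'=\lfloor c_0\eps^{-1/s}\rfloor^d$ congruent subcubes. Fix a nonzero smooth function with integral zero and compact support in $(0,1)^d$. Let $\psi_a$ be its copy on subcube $a$, scaled so that $\int\psi_a^2=1$. For $\xi\in\{\pm1\}^{D'}$, let $Q_\xi$ have density
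\[
f_\xi=f_P+\frac{\eps}{\sqrt{D'}}\sum_a\xi_a\psi_a .
\]
The perturbation has $L^2$ norm $\eps$ and supremum norm at most $C\eps\le\underline f$. Hence $0\le f_\xi\le2f_P$.

Let $s'=\lceil s\rceil$. Plancherel's identity and disjointness of the supports give $\int|\omega|^{2s'}|\hat f_\xi-\hat f_P|^2\le C\eps^2D'^{\,2s'/d}$. By H\"older's inequality, the corresponding integral with exponent $2s$ is at most $C\eps^2D'^{\,2s/d}\le Cc_0^{2s}$. Fix $c_0$ so that this is at most one. Then $Q_\xi\in\mathcal Q_\eps$ and $D'\asymp D$.

Put $\chi_a=\psi_a/f_P$ on the cube and $\chi_a=0$ elsewhere. We regard $\chi_a$ as a function of $W$ through $Y$. These functions have disjoint supports, and under the null,
\begin{equation}\label{chi}
\E\chi_a=0,\qquad \E\chi_a^2\le C,\qquad |\chi_a|\le C\sqrt D,\qquad \E(\chi_a)_\pm\asymp D^{-1/2}.
\end{equation}
From now on $\xi$ is uniform on $\{\pm1\}^{D'}$.

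\subsection{An Interval with Few False Alarms}

If $\E_\infty T\ge\gamma$, then for each integer $n\ge1$ there is a $\tau\ge0$ with $\PP_\infty(T>\tau)>0$ and
\begin{equation}\label{quiet}
\PP_\infty(T\le\tau+n\mid T>\tau)\le2n/\gamma .
\end{equation}
Otherwise $\PP_\infty(T>jn)\le(1-2n/\gamma)^j$ for all $j\ge0$, which gives $\E_\infty T\le\gamma/2$.

Take $n=\lfloor c\,n_*\rfloor$, and let $\Lambda=\E_\xi\prod_{t=\tau+1}^{\tau+n}(f_\xi/f_P)(Y_t)$. If $\xi'$ is an independent copy of $\xi$ and $c$ is small, then
\[
\E_\infty\Lambda^2=\E\Big(1+\frac{\eps^2}{D'}\sum_a\xi_a\xi'_a\,\E\chi_a^2\Big)^n
\le\exp\big\{C\min(n\eps^2,\ n^2\eps^4/D)\big\}\le\gamma^{1/4}.
\]
The variable $\Lambda$ is independent of $\{T>\tau\}$, and $n\le2L\sqrt\gamma$ because $\gamma\ge D\eps^{-4}$. The Cauchy--Schwarz inequality gives
\[
\E_\xi\PP_\tau^{Q_\xi}(T\le\tau+n\mid T>\tau)\le(4L\gamma^{-1/4})^{1/2}\le1/2 .
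\]
Hence $\EDD(T)\ge n/2$. \qed

\section{PROOF OF THEOREM \ref{main}}\label{appMain}

If $L<\eps^{-2}$, then $n_\dagger\le n_*$. In view of Lemma \ref{bench}, it therefore suffices to prove $\EDD(T)\ge c\,n_\dagger$ when $L\ge\eps^{-2}$. In this case $L=r^{10}$, and $r\ge\eps^{-1/5}$ is large. Let $p$ be the least odd integer with $p\ge5r$, and put
\[
\ell=L/3,\qquad u=3rp,\qquad J=\lfloor\ell/u\rfloor\asymp r^8,\qquad n=\lfloor c_1n_\dagger\rfloor .
\]
The constant $c_1\le1$ is chosen in Step Four, and the other constants do not depend on it. Note that $n\le L^C\le e^r$.

\subsection{Step One: Change-of-Measure}

Apply (\ref{quiet}) to intervals of length $B_{\max}+n$. Call the resulting time $\tau_0$, and put $\tau=\tau_0+B_{\max}$. There are at most $e^{3r}$ triples $(m,B,t)$ with $\tau<t\le\tau+n$.

Fix one such triple with a finite threshold $H$. Write $U$ for its statistic and relabel its window as $W_1,\dots,W_B$. The window is independent of $\{T>\tau_0\}$, and $U>H$ forces $T\le t$. Therefore
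\begin{equation}\label{tail}
\PP_\infty(U>H)\le4e^{r-L}\le e^{-2\ell}.
\end{equation}
If $B<\ell$, then $f_\xi\le2f_P$ gives, for every $\xi$,
\begin{equation}\label{short}
\PP_\tau^{Q_\xi}(U>H)\le2^Be^{-2\ell}\le e^{-5r}.
\end{equation}
Until Step Five we assume $B\ge\ell$. Put
\[
\sigma=\|\kappa\|_2\ge e^{-r},\qquad \bar H=H_++\sigma .
\]

Let $\nu$ be a law for the window whose density with respect to $\Pi^B$ has second moment at most $e^\ell$. This holds in particular if the density is at most $e^\ell$. By Cauchy--Schwarz and (\ref{tail}), $\nu(U>H)\le e^{-\ell/2}$. Since $|U|\le4B^2$,
\begin{equation}\label{star}
\E_\nu U\le H_++4e^{2r-\ell/2}\le\bar H .
\end{equation}

We apply (\ref{star}) to several laws $\nu$. In each construction, any $W_i$ that is not mentioned is drawn from $\Pi$ independently of everything else, so the terms of $U$ containing it have mean zero. We also use the following fact repeatedly. \emph{If two groups of observations are conditionally i.i.d., the terms of $U$ joining them have nonnegative total mean.} Indeed, their conditional mean is twice the squared norm of the conditional mean of $\sum\Phi(W_i)$ over one group.

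\subsection{Step Two: Bounding the Signal}

Let $\eta_a=\E_\Pi[\Phi\chi_a]$. After a change to $Q_\xi$, the mean of $\Phi$ is
\[
\mu_\xi=\frac{\eps}{\sqrt{D'}}\sum_a\xi_a\eta_a,\qquad\text{and}\qquad
|\mu_\xi|^2=\xi^T\Gamma\xi,\quad \Gamma_{aa'}=\frac{\eps^2}{D'}\langle\eta_a,\eta_{a'}\rangle .
\]
The positive semidefinite matrix $\Gamma$ depends on the kernel, but not on $B$ or $t$.

By (\ref{chi}), each density $\rho=(\chi_a)_\pm/\E(\chi_a)_\pm$ with respect to $\Pi$ is at most $CD$. Draw $j=\lfloor\ell/\log(CD)\rfloor$ observations independently from $\rho$, and note that $2\le j\le B$. Then (\ref{star}) gives $j(j-1)|\E_\Pi[\Phi\rho]|^2\le\bar H$. Combining the two signs gives $|\eta_a|^2\le C\bar H/(Dj^2)$, so
\begin{equation}\label{trace}
\tr\Gamma\le C\bar H/n_\dagger^2 .
\end{equation}

Next let $\chi\ge0$ satisfy $\E_\Pi\chi^2=1$. Draw all $B$ observations independently from the density $1+\sqrt{\ell/B}\,(\chi-\E\chi)$. This is nonnegative and has second moment at most $1+\ell/B$. Thus (\ref{star}) gives $(B-1)\ell\,|\E[\Phi\chi]|^2\le\bar H$. Splitting a general $\chi$ into positive and negative parts, and then taking adjoints, we obtain
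\begin{equation}\label{op}
|\E_\Pi[\Phi\chi]|^2\le\frac{C\bar H}{BL}\,\E_\Pi\chi^2,\qquad
\E_\Pi\langle\Phi,z\rangle^2\le\frac{C\bar H}{BL}\,|z|^2
\end{equation}
for all $\chi\in L^2(\Pi)$ and $z\in\mathcal F^N$. Apply the first bound to linear combinations of the orthogonal functions $\chi_a$. This gives
\begin{equation}\label{opG}
\|\Gamma\|\le\frac{C\eps^2\bar H}{DBL}.
\end{equation}

\subsection{Step Three: Bounding the Fluctuations}

Let $v(w)=\|\kappa(w,\cdot)\|_2$. Norms of $\kappa$ and $v$ are always taken under the null. Since $B\le e^p$, any $B$ random variables satisfy
\[
\big\|\max_i|\zeta_i|\,\big\|_q\le e\max_i\|\zeta_i\|_p\qquad(2\le q\le p).
\]
We use this in each application of Lemma \ref{ros}.

\begin{lemma}[Moments of a bilinear sum]\label{bil}
Let $W_1,\dots,W_B$ be independent, with densities at most $2$ with respect to $\Pi$. Put $\Psi_i=\Phi(W_i)-\E\Phi(W_i)$. For disjoint index sets $I,I'$ and $2\le q\le p$,
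\[
\Big\|\sum_{i\in I,\,j\in I'}\langle\Psi_i,\Psi_j\rangle\Big\|_q
\le Cq^2\sqrt{|I||I'|}\,\sigma+Cqp\big(\sqrt B\,\|v\|_p+\|\kappa\|_p\big).
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote integration over $W_i$, and put $g_{ij}=\langle\Psi_i,\Psi_j\rangle=(1-\E_i)(1-\E_j)\kappa(W_i,W_j)$. The inequalities of Jensen and Minkowski, with the density bound, give
\[
\|g_{ij}\|_2\le C\sigma,\qquad \|(\E_jg_{ij}^2)^{1/2}\|_p\le C\|v\|_p,\qquad \|g_{ij}\|_p\le C\|\kappa\|_p .
\]
Let $G_i=\sum_{j\in I'}g_{ij}$. Lemma \ref{ros}, applied conditionally on $(W_j)_{j\in I'}$, bounds the required norm by
\[
Cq\Big\{\big\|\big(\textstyle\sum_{i\in I}\E_iG_i^2\big)^{1/2}\big\|_q+\max_{i\in I}\|G_i\|_p\Big\}.
\]
The variable in the first term is the norm of the sum, over $j\in I'$, of the independent centered elements $(g_{ij})_{i\in I}$ of $\bigoplus_{i\in I}L^2(\text{law of }W_i)$. By Lemma \ref{ros}, this term is at most $Cq(\sqrt{|I||I'|}\,\sigma+\sqrt B\|v\|_p)$. The same lemma, applied conditionally on $W_i$, gives $\|G_i\|_p\le Cp(\sqrt B\|v\|_p+\|\kappa\|_p)$.
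\end{proof}

The next lemma turns the one-sided constraint (\ref{tail}) into bounds on all three norms.

\begin{lemma}[Kernel moments under the false-alarm constraint]\label{mom}
We have
\[
\text{(i) }\ \|\kappa\|_p\le\frac{C\bar H}{J},\qquad
\text{(ii) }\ \sqrt B\,\|v\|_p\le\frac{C\bar H}{J},\qquad
\text{(iii) }\ B\sigma\le\frac{Cp\bar H}{\sqrt J}.
\]
\end{lemma}

\begin{proof}
Our choice of parameters gives $B\ge8J$ and
\begin{equation}\label{neg}
4Be^{-u/p}\le4e^{-2r}\le\bar H/J .
\end{equation}

(i) Let $E=\{(w,w'):\kappa(w,w')>\bar H/J\}$, and suppose that $\Pi^2(E)\ge e^{-u}$. Draw $J$ disjoint pairs independently from $\Pi^2(\cdot\mid E)$. The density is at most $e^{uJ}\le e^\ell$. The terms within pairs contribute more than $2\bar H$ to the mean of $U$, and those joining different pairs contribute a nonnegative amount. This contradicts (\ref{star}).

Hence $\Pi^2(E)<e^{-u}$, and (\ref{neg}) gives $\|\kappa_+\|_p\le2\bar H/J$. Moreover, $\E\kappa^p=|\E\Phi^{\otimes p}|^2\ge0$. Since $p$ is odd, this implies $\|\kappa_-\|_p\le\|\kappa_+\|_p$.

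(ii) Let $B'=\lfloor B/2\rfloor$ and $S=\sum_{i\le B'}\Phi(W_i)$, where these observations are independent with law $\Pi$. For fixed $w$, put
\[
G(w)=\langle\Phi(w),S\rangle,\qquad g(w)=\E|G(w)|=2\,\E[G(w)_+]\le2B .
\]
Let $E=\{g>\bar H/J\}$, and suppose that $\Pi(E)\ge2e^{-u}$. Given the first $B'$ observations, generate $J$ more independently as follows. Draw $w$ from $\Pi(\cdot\mid E)$, keep it if $G(w)>0$, and otherwise replace it by a fresh draw from $\Pi$.

Each conditional density is at most $1/\Pi(E)+1\le e^u$. The terms among the first $B'$ observations have mean zero, and those among the new ones have nonnegative mean. The terms joining the two sets have total mean $J\,\E_\Pi[g\mid E]>\bar H$. This contradicts (\ref{star}). Hence $\Pi(E)<2e^{-u}$, and (\ref{neg}) gives $\|g\|_p\le2\bar H/J$.

For fixed $w$, we have $\|G(w)\|_2=\sqrt{B'}\,v(w)$, and Lemma \ref{ros} gives $\|G(w)\|_4\le C\{\|G(w)\|_2+\|\kappa(w,\cdot)\|_p\}$. We use H\"older's inequality in the form
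\begin{equation}\label{holder}
\|\zeta\|_2^3\le\|\zeta\|_1\|\zeta\|_4^2 .
\end{equation}
It shows that $\|G(w)\|_2\le Cg(w)$ whenever $\|G(w)\|_2>\|\kappa(w,\cdot)\|_p$. Thus in every case
\[
\sqrt{B'}\,v(w)\le Cg(w)+\|\kappa(w,\cdot)\|_p .
\]
Take the $L^p$ norm in $w$ and use (i).

(iii) Let $B''=\lfloor B'/J\rfloor$, and let $S'$ be the sum of $\Phi$ over $B''$ further null observations. The centered variable $Z=\langle S,S'\rangle$ has
\[
\|Z\|_2=\sqrt{B'B''}\,\sigma\asymp B\sigma/\sqrt J .
\]
If $\|Z\|_2\le p\bar H/J$, we are done. Otherwise Lemma \ref{bil} with $q=4$, together with (i) and (ii), gives $\|Z\|_4\le C\|Z\|_2$. By (\ref{holder}), $\E|Z|\ge cB\sigma/\sqrt J$.

Given the first $B'$ observations, generate $J$ groups of size $B''$ independently as follows. Draw a group from $\Pi^{B''}$, keep it if $\langle S,S'\rangle>0$, and otherwise replace it by a fresh null group. Each conditional density is at most $2$, so the joint density is at most $2^J\le e^\ell$.

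The terms joining these groups to the first $B'$ observations have total mean $2J\,\E Z_+=J\,\E|Z|$. Terms joining different groups have nonnegative total mean. The sum of the terms inside one group has null $L^2$ norm at most $\sqrt2B''\sigma$, so its new mean is at least $-2\sqrt2B''\sigma$. Now (\ref{star}) yields
\[
\bar H\ge(c\sqrt J-2)B\sigma,
\]
which proves (iii) because $J$ is large.
\end{proof}

Part (iii) implies $\sigma\le\bar H/2$. By the definition of $\bar H$, it follows that
\begin{equation}\label{Hbig}
H\ge\bar H/2>0 .
\end{equation}

\subsection{Step Four: The Statistic After the Change}

Put $x=\log(8M)$. Call $\xi$ \emph{typical} if, for each of the $M$ kernels,
\[
\xi^T\Gamma\xi\le5(\tr\Gamma+x\|\Gamma\|).
\]
The off-diagonal part of $\Gamma$ has operator norm at most $\|\Gamma\|$ and squared Frobenius norm at most $\|\Gamma\|\tr\Gamma$. By Lemma \ref{hw} and a union bound, $\xi$ is typical with probability at least $7/8$. This event does not depend on $B$ or $t$.

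Let the change to $Q_\xi$ occur after time $\tau$. Let $I$ be the set of post-change indices in the window, and put $n'=|I|\le\min(n,B)$. With $\Psi_i=\Phi(W_i)-\E[\Phi(W_i)\mid\xi]$, we have $U=U_0+U_1+U_2$, where
\[
U_0=n'(n'-1)|\mu_\xi|^2,\qquad
U_1=2\sum_i|I\setminus\{i\}|\,\langle\Psi_i,\mu_\xi\rangle,\qquad
U_2=\sum_{i\ne j}\langle\Psi_i,\Psi_j\rangle .
\]

\emph{The mean.} For typical $\xi$, (\ref{trace}) and (\ref{opG}) give
\[
n'^2|\mu_\xi|^2\le C\bar H\Big(c_1^2+\frac{n\eps^2x}{DL}\Big)\le Cc_1\bar H,
\]
because $x\le2\sqrt D/\eps$ by (\ref{reg}). Fix $c_1$ so that
\begin{equation}\label{U0}
U_0\le n'^2|\mu_\xi|^2\le\bar H/6\qquad\text{for typical }\xi .
\end{equation}

\emph{The quadratic term.} The variable $U_2$ is four times the average of $\sum_{i\in I',\,j\notin I'}\langle\Psi_i,\Psi_j\rangle$ over all subsets $I'$ of $\{1,\dots,B\}$. Lemmas \ref{bil} and \ref{mom} give, for every $\xi$,
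\[
\|U_2\|_p\le Cp^3\bar H/\sqrt J\le C\bar H/r .
\]

\emph{The linear term.} Given $\xi$, Lemma \ref{ros} bounds the $L^p$ norm of $U_1$ by
\[
Cp\Big\{n'\sqrt B\,\|\langle\Phi,\mu_\xi\rangle\|_{L^2(\Pi)}+n'\|\langle\Phi,\mu_\xi\rangle\|_{L^p(\Pi)}\Big\}.
\]
For typical $\xi$, the first term in braces is at most $C\bar H/\sqrt L$, by (\ref{op}) and (\ref{U0}). For the second, note that $\langle\Phi(w),\eta_a\rangle=\E_\Pi[\kappa(w,\cdot)\chi_a]$. The inequalities of Khintchine and Bessel give
\[
\big(\E_\xi|\langle\Phi(w),\mu_\xi\rangle|^p\big)^{1/p}\le C\sqrt p\,\eps D^{-1/2}v(w).
\]
Also $n'\eps D^{-1/2}\le(Bn\eps^2/D)^{1/2}\le\sqrt{BL}$. By Lemma \ref{mom}(ii), under the joint law of $\xi$ and the data,
\[
\big\|U_1\mathbf 1\{\xi\text{ typical}\}\big\|_p\le C\bar H\Big(\frac p{\sqrt L}+\frac{p^{3/2}\sqrt L}{J}\Big)\le\frac{C\bar H}{r}.
\]

By (\ref{Hbig}) and (\ref{U0}), if $\xi$ is typical and $U>H$, then $U_1$ or $U_2$ exceeds $\bar H/6$. Markov's inequality gives
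\begin{equation}\label{long}
\PP(\xi\text{ typical},\ U>H)\le2(C/r)^p\le e^{-5r}.
\end{equation}

\subsection{Step Five: Collecting the Terms}

Sum (\ref{short}) and (\ref{long}) over the at most $e^{3r}$ triples. Averaged over $\xi$, the probability of any threshold crossing in $(\tau,\tau+n]$ is at most $1/8+e^{-2r}\le1/4$. Fix a $\xi$ for which this bound holds.

These crossings are independent of $\{T>\tau_0\}$. Also $\PP_\infty(T\le\tau\mid T>\tau_0)\le4e^{r-L}\le1/4$. Therefore
\[
\PP_\tau^{Q_\xi}(T>\tau+n\mid T>\tau)\ge\PP_\tau^{Q_\xi}(T>\tau+n\mid T>\tau_0)\ge1/2,
\]
and $\EDD(T)\ge n/2$. \qed

\section{PROOF OF THEOREM \ref{selfthm}}\label{appSelf}

Here and in Appendix \ref{appUpper}, $N=1$, $X_i=X_{1,i}$ and $\kappa_{ij}=\kappa(W_i,W_j)$. The constants $c,C$ do not depend on $C_0\ge1$. We use two elementary facts.

First, if each window triggers an alarm with null probability at most $1/(2\gamma)$, then
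\[
\E_\infty T\ge\sum_{t\ge0}\big(1-t/(2\gamma)\big)_+\ge\gamma .
\]
Second, if a fully post-change window triggers an alarm with probability at least $1/2$ for every $Q\in\mathcal Q_\eps$, then $\EDD(T)\le2B$. This holds because the windows ending at $\tau+B,\tau+2B,\dots$ are independent of one another and of $\{T>\tau\}$.

\subsection{Step One: False Alarms}

Take independent uniform signs $\xi_i$, and swap $X_i$ with $Y_i$ when $\xi_i=-1$. This preserves the null law. It replaces $\kappa_{ij}$ by $\xi_i\xi_j\kappa_{ij}$ and leaves $F_t$ and $R_t$ unchanged. The matrix $(\kappa_{ij}\mathbf 1\{i\ne j\})$ has Frobenius norm $F_t$ and operator norm at most $R_t$. Lemma \ref{hw}, applied conditionally on the data with $x=\log(2\gamma)$, proves (a).

\subsection{Step Two: The Statistic After the Change}

Let $B\ge C_0n_*$ be arbitrary, and let $H_0=\frac18e^{-\pi}B^2\delta^d\eps^2$. Since $\delta^d\asymp1/D$,
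\begin{equation}\label{H0}
H_0\asymp B^2\eps^2/D,\qquad H_0\ge cC_0\big(B\sqrt{L/D}+BL/D+L/\eps^2\big).
\end{equation}
For $Q\in\mathcal Q_\eps$, the frequencies $|\omega|>1/\delta$ contribute at most $\delta^{2s}=\eps^2/4$ to $\int|\hat f_Q-\hat f_P|^2$. Thus $\Delta=\mathrm{MMD}(P,Q)$ satisfies
\begin{equation}\label{mmd}
\Delta^2=\delta^d\int e^{-\pi\delta^2|\omega|^2}|\hat f_Q-\hat f_P|^2\,d\omega\ge\tfrac34e^{-\pi}\delta^d\eps^2 .
\end{equation}

For a fully post-change window, $\E U=B(B-1)\Delta^2\ge2H_0$. By Plancherel's identity, the function $\mu=\mu_Q-\mu_P$ satisfies $\int\mu(y)^2dy\le\delta^d\Delta^2$. The densities are bounded, so $\E\langle\Phi,\mu\rangle^2\le C\Delta^2/D$ and $\E\kappa_{12}^2\le C/D$. The variance formula for $U$-statistics gives $\mathrm{Var}\,U\le C(B^3\Delta^2+B^2)/D$. By Chebyshev's inequality, for large $C_0$,
\begin{equation}\label{power}
\PP(U\le H_0)\le C\Big(\frac1{B\eps^2}+\frac D{B^2\eps^4}\Big)\le0.1 .
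\end{equation}

\subsection{Step Three: The Threshold After the Change}

Partition $\mathbb R^d$ into cubes of side $\delta$. Each has $(P+Q)$-mass at most $3\bar f\delta^d$. Merge them greedily into at most $CD$ \emph{bins}, each of mass at most $C/D$. Summing the Gaussian kernel over the cubes shows that, for any finite collection of points $z_a$ with at most $K$ in each bin,
\begin{equation}\label{geom}
\sup_y\sum_ak_\delta(y,z_a)\le C_dK,
\end{equation}
where $C_d$ depends only on $d$.

The number $\zeta$ of the $2B$ window points in a given bin satisfies $\E e^\zeta\le e^{CB/D}$. So with probability at least $0.9$, every bin holds at most $C(B/D+\log D)$ points. On this event $R_t\le C(B/D+\log D)$ by (\ref{geom}). By Markov's inequality, $F_t^2\le CB^2/D$ with probability at least $0.9$.

On both events, the threshold in (\ref{self}) is at most
\[
C\big(B\sqrt{L/D}+BL/D+L\log D\big)\le H_0,
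\]
where we use (\ref{H0}), $\log D\le\eps^{-2}$ and a large $C_0$. Together with (\ref{power}), this shows that a fully post-change window triggers an alarm with probability at least $0.7$. This proves (b). \qed

\section{PROOF OF THEOREM \ref{upper}}\label{appUpper}

The delay bound follows from (\ref{power}). For regularity, Cauchy--Schwarz gives
\[
\mathrm{MMD}^2(P,Q_\xi)\le\sigma(k_\delta)\,\E_P(f_\xi/f_P-1)^2\le C\eps^2\sigma(k_\delta).
\]
So $\sigma(k_\delta)\ge c/D$ by (\ref{mmd}). Since $M=1$ and $B$ is polynomial in $L/\eps$, (\ref{reg}) holds. It remains to show that $\PP_\infty(U>H_0)\le1/(2\gamma)$.

\subsection{Step One: Crowded Bins}

Use the bins of Appendix \ref{appSelf} with $Q=P$. The expected number of window points in each bin is at most $\beta=CB/D$. Put
\[
K=\frac{H_0}{L\sqrt{C_0}},\qquad \lambda=\log\frac K{2e^2\beta}.
\]
By (\ref{H0}), $K\ge c\eps^{-2}$. Hence $K\ge1$ and the number of bins is at most $e^{K/2}$. Also $K/\beta\ge cB\eps^2/(L\sqrt{C_0})$, so for large $C_0$,
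\begin{equation}\label{lam}
\lambda\ge1+\log\Big(1+\frac{\eps\sqrt D}{\log(1/\eps)}\Big).
\end{equation}

Call a bin \emph{crowded} if it holds more than $K$ points, and let $V$ be the total number of points in crowded bins. If $V\ge y\ge K$, then some set of at most $\lceil y/K\rceil\le2y/K$ bins holds at least $y$ points. There are at most $e^y$ such sets. Each has expected count at most $2y\beta/K$, so Chernoff's bound gives
\[
\PP_\infty(V\ge y)\le e^y(2e\beta/K)^y=e^{-\lambda y}.
\]
The same bound holds for $0<y<K$, since then $V\ge y$ implies $V\ge K$. Thus $V\le2L/\lambda$ with probability at least $1-e^{-2L}$.

We also have
\begin{equation}\label{Vsq}
(L/\lambda)^2\le CH_0/C_0^2 .
\end{equation}
If $d>2s$, this follows from $\lambda\ge c\log(1/\eps)$, by (\ref{lam}), and $B\ge C_0n_\dagger$. If $d\le2s$, it follows from $\lambda\ge1$, $D\le\eps^{-2}$ and $B\ge C_0L/\eps^2$.

\subsection{Step Two: The Remaining Observations}

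Let $\mathcal S$ be the set of indices $i$ for which neither $X_i$ nor $Y_i$ lies in a crowded bin. At most $V$ indices lie outside $\mathcal S$. By (\ref{geom}), every index $i$ satisfies $\sum_{j\in\mathcal S\setminus\{i\}}|\kappa_{ij}|\le2C_dK$. Since $|\kappa_{ij}|\le2$ for the Gaussian kernel,
\[
U\le U_{\mathcal S}+4C_dKV+2V^2,
\]
where $U_{\mathcal S}$ is the sum (\ref{U}) restricted to $\mathcal S$.

The swaps of Appendix \ref{appSelf} leave $\mathcal S$ unchanged. By Lemma \ref{hw}, with probability at least $1-e^{-2L}$,
\[
U_{\mathcal S}\le C(F_{\mathcal S}\sqrt L+KL),\qquad F_{\mathcal S}^2=\sum_{i,j\in\mathcal S,\ i\ne j}\kappa_{ij}^2 .
\]

To bound $F_{\mathcal S}$, list the independent window points as $z_1,\dots,z_{2B}$ and put
\[
\zeta_a=\min\Big\{\sum_{a'<a}k_\delta(z_a,z_{a'}),\ C_dK\Big\}.
\]
By (\ref{geom}), $F_{\mathcal S}^2\le2\sum_{i,j\in\mathcal S,\,i\ne j}|\kappa_{ij}|\le4\sum_a\zeta_a$. Given $z_1,\dots,z_{a-1}$, the mean of $\zeta_a$ is at most $2B\bar f\delta^d$. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively, we get
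\[
\E_\infty\exp\Big(\frac{\sum_a\zeta_a}{C_dK}\Big)\le\exp\Big(\frac{8B^2\bar f\delta^d}{C_dK}\Big).
\]
Hence $F_{\mathcal S}^2\le C(B^2/D+KL)$ with probability at least $1-e^{-2L}$.

\subsection{Step Three: Collecting the Terms}

Outside an event of probability at most $3e^{-2L}\le1/(2\gamma)$, the bounds above give
\[
U\le C\big\{B\sqrt{L/D}+KL+(L/\lambda)^2\big\}\le CH_0/\sqrt{C_0},
\]
by (\ref{H0}), (\ref{Vsq}) and the definition of $K$. For large $C_0$, this is at most $H_0$. \qed

\end{document}
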